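\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Coro}{Corollary}
\newtheorem{Example}{Example}

\begin{document}

\begin{frontmatter}

\title{Tail dependence of Liebscher copulas from two exact identities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Arbel, Crispino and Girard (2019) expressed the lower and upper tail dependence functions of a Liebscher copula through those of its factors. We give a shorter proof of this result under the same assumptions. With a suitable rescaling, the product formula for the lower tail and the sum formula for the upper tail are term-by-term limits of exact identities. The upper tail identity comes from subtracting the independence copula and telescoping, and it removes the logarithms and asymptotic expansions of the original argument. We also give direct proofs of the same authors' characterization of max-stable copulas and of their iterative representation.
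\end{abstract}

\end{frontmatter}

\section{Introduction}

A $d$-variate copula is the cumulative distribution function (cdf) of a random vector whose coordinates are uniform on $[0,1]$. By Sklar's theorem~\citep{Sklar}, a continuous multivariate cdf splits in exactly one way into its margins and a copula. Many standard copulas are invariant under permutations of their arguments. The following construction turns them into asymmetric ones. Throughout, \emph{increasing} is meant in the weak sense.

\begin{Theo}[Liebscher~\citep{Liebscher}]\label{th:L}
Take $d$-variate copulas $C_1,\dots,C_K$ and, for $1\le j\le d$ and $1\le k\le K$, increasing maps $g_j^{(k)}:[0,1]\to[0,1]$ that fix $0$ and $1$ and satisfy
\begin{equation}\label{eq:constraint}
\prod_{k=1}^K g_j^{(k)}(t)=t,\qquad t\in[0,1].
\end{equation}
Then the following function is a copula:
\begin{equation}\label{eq:L}
\tilde C(\bm u)=\prod_{k=1}^K C_k\big(g_1^{(k)}(u_1),\dots,g_d^{(k)}(u_d)\big),\qquad \bm u\in[0,1]^d.
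\end{equation}
\end{Theo}

The case of two factors and power functions goes back to Khoudraji~\citep{Khoudraji}; see Genest, Ghoudi and Rivest~\citep{GGR} for its effect on extreme-value copulas. Liebscher~\citep{Liebscher,Liebscher2} obtained partial results on the tail dependence coefficients of $\tilde C$. Exact formulas for its tail dependence functions are the main theoretical result of Arbel, Crispino and Girard~\citep[Proposition~1]{ACG}. More recently, Craiu and Nieto-Barajas~\citep[Proposition~4]{CN} treated the tail coefficients of Khoudraji transforms of Archimedean copulas. Hofert and Pang~\citep[Proposition~3.4]{HP} gave a mixture formula for the tails of compound copulas, a class containing~\eqref{eq:L}, under a scaling condition on the linking functions. We know of no proof of the formulas of~\citep{ACG}, in their full generality, other than the original one.

Our purpose is to simplify that proof. Most of its work concerns the upper tail. It takes the logarithm of~\eqref{eq:L}, expands the functions $g_j^{(k)}$, carries the remainders through the copulas and the logarithms, and linearizes again. It then redistributes a linear term among the factors, using a relation between derivatives proved beforehand. We replace these steps by one algebraic identity. By~\eqref{eq:constraint}, the independence copula $\Pi$ is itself a product of the form~\eqref{eq:L}, with the same functions $g_j^{(k)}$. Thus $\tilde C-\Pi$ is a difference of two products, and it telescopes into a sum whose terms converge to those of the desired formula.

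The tools are classical. Exchanging factors one at a time is the device of Lindeberg's replacement argument~\citep{Lindeberg}, and the use of Lipschitz continuity in tail limits is standard~\citep{SS,ACG}. For the lower tail we keep the factorization and the Fr\'echet bound used in~\citep{ACG}. The gain there is more modest: one identity serves both the symmetric and the asymmetric case.

Section~\ref{sec:prop} states the tail dependence result, followed by two other results of~\citep{ACG} that also admit shorter proofs. Section~\ref{sec:concl} concludes. The proofs are in the Appendix, and none of them relies on a result of~\citep{ACG}.

\section{Properties of Liebscher copulas}\label{sec:prop}

Section~\ref{sub:tail} is bivariate. The dimension is arbitrary in Sections~\ref{sub:stab} and~\ref{sub:iter}.

\subsection{Tail dependence}\label{sub:tail}

For a bivariate copula $C$ and $x,y\ge0$, the lower and upper \textit{tail dependence functions}~\citep{JLN} are the limits
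$$
\Lambda_L(C;x,y)=\lim_{t\downarrow0}\frac{C(tx,ty)}{t},\qquad
\Lambda_U(C;x,y)=x+y+\lim_{t\downarrow0}\frac{C(1-tx,1-ty)-1}{t}.
$$
Their values at $(1,1)$ are the \textit{tail dependence coefficients} $\lambda_L(C)$ and $\lambda_U(C)$. These limits need not exist. Each formula below asserts that its left-hand side exists whenever the terms on its right-hand side do.

Regular variation is understood at the origin, as in the proof in~\citep{ACG}: a function $g$ is regularly varying with index $\gamma$ if $g(tx)/g(t)\to x^\gamma$ as $t\downarrow0$, for every $x>0$. The main result is the following.

\begin{Prop}[{\citep[Proposition~1]{ACG}}]\label{prop:main}
Let $\tilde C$ be given by~\eqref{eq:L} with $d=2$, and let $x,y\ge0$.
\begin{description}
\item{\rm(i)} Lower tail, symmetric case. If, for every $k$, the functions $g_1^{(k)}$ and $g_2^{(k)}$ coincide and are regularly varying with index $\gamma^{(k)}>0$, then $\sum_k\gamma^{(k)}=1$ and
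$$
\Lambda_L(\tilde C;x,y)=\prod_{k=1}^K\Lambda_L\big(C_k;x^{\gamma^{(k)}},y^{\gamma^{(k)}}\big).
$$
\item{\rm(ii)} Lower tail, asymmetric case. If $g_1^{(k_0)}(t)/g_2^{(k_0)}(t)\to0$ as $t\downarrow0$ for some $k_0$, then $\Lambda_L(\tilde C;x,y)=0$.
\item{\rm(iii)} Upper tail, general case. If every $g_j^{(k)}$ has a left derivative $\delta_j^{(k)}$ at $1$, then $\sum_k\delta_j^{(k)}=1$ for $j=1,2$ and
$$
\Lambda_U(\tilde C;x,y)=\sum_{k=1}^K\Lambda_U\big(C_k;\delta_1^{(k)}x,\delta_2^{(k)}y\big).
$$
\item{\rm(iv)} Upper tail, particular case. If moreover $\delta_1^{(k)}=\delta_2^{(k)}=\delta^{(k)}$ for every $k$, then $\sum_k\delta^{(k)}=1$ and
$$
\Lambda_U(\tilde C;x,y)=\sum_{k=1}^K\delta^{(k)}\Lambda_U(C_k;x,y).
$$
\end{description}
\end{Prop}

\noindent Setting $x=y=1$ gives the coefficients of~\citep[Corollary~1]{ACG}. The identity behind (i) and (ii) also settles an intermediate case, with no regular variation assumption.

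\begin{Coro}\label{cor}
Suppose that, for every $k$, $g_2^{(k)}(t)\to0$ and $g_1^{(k)}(t)/g_2^{(k)}(t)\to c_k\in(0,\infty)$ as $t\downarrow0$. Then
$\lambda_L(\tilde C)=\prod_{k=1}^K\Lambda_L(C_k;c_k,1)$.
\end{Coro}

\begin{Example}[Asymmetry with lower tail dependence]
Take $K=2$, $C_1=C_2=\min$, and
$$
g_1^{(1)}(t)=\sqrt{2t/(1+t)},\qquad g_1^{(2)}(t)=\sqrt{t(1+t)/2},\qquad g_2^{(1)}(t)=g_2^{(2)}(t)=\sqrt t.
$$
The copula $\tilde C$ is asymmetric, since $\tilde C(1/2,2/5)^2=3/20$ while $\tilde C(2/5,1/2)^2=7/50$. Here $c_1=\sqrt2=1/c_2$, so neither {\rm(i)} nor {\rm(ii)} applies. Corollary~\ref{cor} gives $\lambda_L(\tilde C)=1/\sqrt2$.
\end{Example}

\subsection{Stability properties}\label{sub:stab}

Write $\bm u^p=(u_1^p,\dots,u_d^p)$. A copula $C$ is \textit{max-stable} if $C(\bm u^{1/n})^n=C(\bm u)$ for all $\bm u\in[0,1]^d$ and all integers $n\ge1$.

\begin{Prop}[{\citep[Proposition~4]{ACG}}]\label{prop:stab}
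A copula $C$ is max-stable if and only if $\prod_{k=1}^K C(\bm u^{p_k})=C(\bm u)$ for all $\bm u$, all $K$, and all positive $p_1,\dots,p_K$ with sum $1$.
\end{Prop}

\noindent The proof in~\citep{ACG} solves a functional equation arising from $K=2$. Choosing equal weights avoids that step.

\subsection{The iterative construction}\label{sub:iter}

Let $\mathcal F$ consist of the increasing maps $f:[0,1]\to[0,1]$ that fix $0$ and $1$, are positive on $(0,1]$, and make $t\mapsto t/f(t)$ increasing. This quotient is set to $0$ at $t=0$. Given copulas $C_1,\dots,C_K$ and functions $f_j^{(k)}\in\mathcal F$ for $2\le k\le K$, the recursion of~\citep{ACG} is
\begin{equation}\label{eq:rec}
\tilde C^{(1)}=C_1,\qquad
\tilde C^{(k)}(\bm u)=C_k\big(\bm u/f^{(k)}(\bm u)\big)\,\tilde C^{(k-1)}\big(f^{(k)}(\bm u)\big).
\end{equation}
Maps and quotients act coordinatewise, so that $f^{(k)}(\bm u)=(f_j^{(k)}(u_j))_{j}$. On $(0,1]$, put
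\begin{equation}\label{eq:F}
F_j^{(K)}=\Id,\qquad F_j^{(k-1)}=f_j^{(k)}\circ F_j^{(k)}\quad(2\le k\le K),\qquad F_j^{(0)}=1.
\end{equation}

\begin{Prop}[{\citep[Proposition~5]{ACG}}]\label{prop:iter}
The function $\tilde C^{(K)}$ is the Liebscher copula~\eqref{eq:L} with $g_j^{(k)}=F_j^{(k)}/F_j^{(k-1)}$ on $(0,1]$. Conversely, every Liebscher copula arises from~\eqref{eq:rec}.
\end{Prop}

\noindent Our $g_j^{(k)}$ is denoted by $g_j^{(K-k+1,K)}$ in~\citep{ACG}. Both directions rest on the fact that $F_j^{(k)}$ is the partial product $g_j^{(1)}\cdots g_j^{(k)}$. The proof allows the $g_j^{(k)}$ to have flat pieces or a jump at the origin.

\section{Conclusion}\label{sec:concl}

The tail formulas of~\citep{ACG} follow from two uses of the constraint~\eqref{eq:constraint}. At the origin it factors the scale $t$, which gives a product. At the opposite corner it factors the independence copula, which gives a telescoping sum. In both cases the only passage to the limit is the last step, and Lipschitz continuity justifies it.

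\appendix

\section{Proofs of main results}

\paragraph{\bf Proof of Proposition~\ref{prop:main}}
Because its margins are uniform, a bivariate copula satisfies $C(u,v)\le\min(u,v)$ and $|C(u,v)-C(u',v')|\le|u-u'|+|v-v'|$; see~\citep[Section~2.2]{Nelsen}. Let $\Pi(u,v)=uv$ and, for $x,y\in[0,1/t]$, put
$$
L_t(C;x,y)=\frac{C(tx,ty)}{t},\qquad
U_t(C;x,y)=\frac{(C-\Pi)(1-tx,1-ty)}{t}.
$$
As $\Pi(1-tx,1-ty)=1-t(x+y)+t^2xy$, their limits as $t\downarrow0$ are $\Lambda_L$ and $\Lambda_U$. Both functions are Lipschitz in $(x,y)$ with a constant that does not depend on $t$. Hence
\begin{equation}\label{eq:move}
\text{these limits are unchanged when $(x,y)$ is replaced by a point converging to it.}\tag{$*$}
\end{equation}

\medskip\noindent\textit{Lower tail.} Let $t_k=g_2^{(k)}(t)$. Since $t=t_1\cdots t_K$,
\begin{equation}\label{eq:lower}
L_t(\tilde C;x,y)=\prod_{k=1}^K L_{t_k}\bigg(C_k;\frac{g_1^{(k)}(tx)}{g_2^{(k)}(t)},\frac{g_2^{(k)}(ty)}{g_2^{(k)}(t)}\bigg).
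\end{equation}

(i) Each $t_k$ tends to $0$, because a positive limit would force $\gamma^{(k)}=0$. The arguments of the $k$th factor tend to $(x^{\gamma^{(k)}},y^{\gamma^{(k)}})$, so~\eqref{eq:move} gives the formula. Also $2=\prod_k g_2^{(k)}(2t)/g_2^{(k)}(t)\to2^{\sum_k\gamma^{(k)}}$, whence $\sum_k\gamma^{(k)}=1$.

(ii) At $x=y=1$, the $k$th factor is at most $\min\big(g_1^{(k)}(t)/g_2^{(k)}(t),1\big)$. Thus $L_t(\tilde C;1,1)\to0$. For any $x,y$ and $m>\max(x,y)$, monotonicity gives $0\le L_t(\tilde C;x,y)\le mL_{mt}(\tilde C;1,1)\to0$.

\medskip\noindent\textit{Upper tail.} Let $\bm z_k=\big(g_1^{(k)}(1-tx),g_2^{(k)}(1-ty)\big)$. By~\eqref{eq:constraint} and telescoping,
$$
(\tilde C-\Pi)(1-tx,1-ty)=\prod_{k=1}^K C_k(\bm z_k)-\prod_{k=1}^K\Pi(\bm z_k)=\sum_{k=1}^K w_k\,(C_k-\Pi)(\bm z_k),
$$
where $w_k=\prod_{\ell<k}C_\ell(\bm z_\ell)\prod_{\ell>k}\Pi(\bm z_\ell)$. Dividing by $t$ gives
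\begin{equation}\label{eq:upper}
U_t(\tilde C;x,y)=\sum_{k=1}^K w_k\,U_t\bigg(C_k;\frac{1-g_1^{(k)}(1-tx)}{t},\frac{1-g_2^{(k)}(1-ty)}{t}\bigg).
\end{equation}

(iii) Every $\bm z_\ell$ tends to $(1,1)$, so $w_k\to1$. The arguments of the $k$th term tend to $(\delta_1^{(k)}x,\delta_2^{(k)}y)$, so~\eqref{eq:move} gives the formula. The relation $\sum_k\delta_j^{(k)}=1$ is the derivative of~\eqref{eq:constraint} at $1$.

(iv) Apply (iii) and $\Lambda_U(C;cx,cy)=c\Lambda_U(C;x,y)$. This equality is clear for $c=0$, and follows from $U_t(C;cx,cy)=cU_{ct}(C;x,y)$ for $c>0$.\qed

\paragraph{\bf Proof of Corollary~\ref{cor}}
Take $x=y=1$ in~\eqref{eq:lower}. Then $t_k\to0$ and the arguments of the $k$th factor tend to $(c_k,1)$, so~\eqref{eq:move} applies.\qed

\paragraph{\bf Proof of Proposition~\ref{prop:stab}}
For $p_1=\dots=p_K=1/K$, the stated identity is the definition of max-stability. Conversely, max-stability gives $C(\bm u^p)=C(\bm u)^p$ for $p=1/n$ and, on replacing $\bm u$ by $\bm u^n$, for $p=n$. This equality therefore holds for all positive rational $p$, and by continuity for all $p>0$. Multiply it over $p=p_1,\dots,p_K$.\qed

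\paragraph{\bf Proof of Proposition~\ref{prop:iter}}
We omit the index $j$. On $(0,1]$, the functions $g^{(1)}=F^{(1)}$ and $g^{(k)}=(\Id/f^{(k)})\circ F^{(k)}$, $k\ge2$, are increasing and equal $1$ at $1$. Their product is $F^{(K)}/F^{(0)}=\Id$. Extend them by $g^{(k)}(0)=0$. Evaluating~\eqref{eq:rec} at $F^{(k)}(\bm u)$ gives
$$
\tilde C^{(k)}\big(F^{(k)}(\bm u)\big)=C_k\big(g^{(k)}(\bm u)\big)\,\tilde C^{(k-1)}\big(F^{(k-1)}(\bm u)\big).
$$
Using this for $k=K,\dots,2$ yields~\eqref{eq:L} on $(0,1]^d$. If a coordinate is zero, both sides vanish.

Conversely, given the $g^{(k)}$, put $F^{(k)}=g^{(1)}\cdots g^{(k)}$. By the first part, it suffices to find functions $f^{(k)}\in\mathcal F$ satisfying~\eqref{eq:F}. Fix $k\ge2$ and write $F=F^{(k)}$, $G=F^{(k-1)}$ and $g=g^{(k)}$, so that $F=Gg$. If $F$ is a bijection of $[0,1]$, then $f=G\circ F^{-1}$ works, because $\Id/f=g\circ F^{-1}$.

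In general, $F$ and $\Id/F$ are both positive and increasing on $(0,1]$, so $F$ is continuous there. It thus has a right inverse $\tau$ on $(a,1]$, where $a=F(0+)=G(0+)g(0+)$, and $\tau$ is strictly increasing. Set $f(0)=0$ and
$$
f(s)=\begin{cases}G(0+)\sqrt{s/a},&0<s\le a,\\ G(\tau(s)),&a<s\le1,\end{cases}
\qquad\text{so that}\qquad
\frac{s}{f(s)}=\begin{cases}g(0+)\sqrt{s/a},&0<s\le a,\\ g(\tau(s)),&a<s\le1.\end{cases}
$$
Both functions are increasing. Since $G$ and $g$ are positive and increasing on $(0,1]$, each is constant on any interval where $F$ is constant. Hence $f\circ F=G$. In particular $f(1)=1$, and $f\in\mathcal F$.

Both directions preserve strict monotonicity, so the proposition also holds when \emph{increasing} is read in the strict sense.\qed

\section{Auxiliary results}

For completeness we prove Theorem~\ref{th:L}. This is the usual argument by componentwise maxima~\citep{Liebscher,ACG}, phrased with events so that no inverse functions are needed.

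\paragraph{\bf Proof of Theorem~\ref{th:L}}
Let $\bm V^{(1)},\dots,\bm V^{(K)}$ be independent vectors in $[0,1]^d$ with cdfs $C_1,\dots,C_K$. The event $E_j(t)=\bigcap_k\{V_j^{(k)}\le g_j^{(k)}(t)\}$ increases with $t$, is certain for $t=1$, and has probability $t$ by~\eqref{eq:constraint}. Let $X_j$ be the infimum of those $t\in[0,1]$ for which it occurs. For $t<s\le1$ we have $E_j(t)\subseteq\{X_j\le t\}\subseteq E_j(s)$, so $\{X_j\le t\}$ and $E_j(t)$ differ by a null set. Therefore $X_j$ is uniform, and the cdf of $(X_1,\dots,X_d)$ at $\bm u$ is $\Pr\big(\bigcap_jE_j(u_j)\big)=\tilde C(\bm u)$.\qed

\end{document}
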